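# A QUASI-POLYNOMIAL APPROXIMATION SCHEME FOR THE DESIGN OF NETWORKS WITH LOW-CONNECTIVITY CONSTRAINTS IN GRAPHS WITH AN EXCLUDED MINOR

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of finding a cheapest subgraph with a prescribed number of disjoint paths between each pair of nodes, when edges may not be duplicated. For every fixed bound on the requirements, every fixed excluded minor, and every fixed $\epsilon>0$, we give a randomized $(1+\epsilon)$-approximation algorithm that runs in quasi-polynomial time. It handles edge-disjoint and node-disjoint paths, optional nodes, and arbitrary nonnegative costs on edges and nodes. In particular, it applies to the 2ECON and 2NCON problems of Grötschel, Monma, and Stoer on every proper minor-closed class of graphs. Under the same assumptions, the class of all valid inequalities $a^Tx\ge b$ with $a\ge0$ for the associated polytopes can be separated up to a factor $1+\epsilon$ in randomized quasi-polynomial time.

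**Key words.** survivable network design, node-connectivity, approximation scheme, excluded minor, separation

**AMS subject classifications.** 05C40, 05C83, 68W25, 90C27

## 1. Introduction

A communication network should keep its important offices connected when a few links or switches fail. Grötschel, Monma, and Stoer [GMS] approached the design of such networks through the facets of the associated polytopes. Most of their classes of inequalities are NP-hard to separate. Nevertheless, on the very sparse telephone networks in their tests, the resulting bounds were within one percent of the optimum.

It is natural to ask whether some form of sparseness guarantees that such accuracy is attainable for all costs. Small average degree does not, because subdividing edges leaves the problem unchanged. We show that an excluded minor does, if quasi-polynomial time is allowed.

The input consists of a graph $G=(V,E)$ with nonnegative rational costs on its edges and nodes, a set $Z\subseteq V$, and a **requirement** $r_{st}\in\{0,\dots,R\}$ for each pair of nodes. A subgraph is **feasible** if, for all $s\neq t$, it contains $r_{st}$ edge-disjoint $[s,t]$-paths no two of which share a node of $Z\setminus\{s,t\}$. The **survivable network design problem** asks for a feasible subgraph of minimum cost. We assume that $G$ itself is feasible.

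The choices $Z=\emptyset$ and $Z=V$ give edge-connectivity and node-connectivity. With $r_{st}=\min\{r_s,r_t\}$ for node types $r_s\in\{0,1,2\}$, we obtain the problems 2ECON, 2NCON, and 2CON($Z$) of [GMS]. (For 2NCON, keep only a cheapest edge of each parallel class.)

**THEOREM 1.1.** *There are a function $f$ and a randomized algorithm with the following property. The algorithm receives $0<\epsilon\le1$, $h\ge4$, and a survivable network design problem with requirements at most $R$ on a graph without a $K_h$ minor. It returns a feasible subgraph whose cost is, with probability at least $1/2$, at most $1+\epsilon$ times the optimum. With $n=|V|+|E|$, its running time is*
$$2^{(h\epsilon^{-1}\log n)^{f(R)}}$$
*times a polynomial in the input length.*

The only minor-closed class not covered is the class of all graphs. There the Steiner tree problem is already APX-hard [BP], so no such scheme exists unless NP has randomized quasi-polynomial algorithms.

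Let us compare this with earlier work. For edge costs in general graphs, there are 2-approximations for edge-connectivity [J] and for node-connectivity with $R=2$ [FJW], and an $O(R^3\log n)$-approximation for node-connectivity [CK]. For node costs in proper minor-closed classes, [CEV] gives an $O(R)$-approximation for edge-connectivity.

For planar graphs, several approximation schemes are known. Weighted two-connected spanning subgraphs have quasi-polynomial schemes [BCGZ], and the edge version has a polynomial one [BG]. Smallest $k$-connected spanning subgraphs are treated in [NTZ], and Steiner forests in [BHM]. With optional nodes, polynomial schemes are known for edge-connectivity with node types up to two [BK] and up to three [BZ], provided that edges may be duplicated. The version without duplication is left open in [BK], even for types in $\{0,2\}$. For graphs with an excluded minor, a polynomial scheme for Steiner trees appears in the recent paper [L].

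We know of no published approximation scheme, even a quasi-polynomial one, for planar 2ECON or 2NCON with optional nodes, or for weighted two-connected spanning subgraphs with an arbitrary excluded minor. Theorem 1.1 covers all of these. It does not achieve the polynomial running time asked for in [BK].

The usual schemes reroute paths through a few portals, which may use an edge twice. We avoid rerouting and split the problem recursively in one of two ways. If an optimal solution crosses some separation from a computable list in few nodes, and its cost is not concentrated on one side, we split the graph. Otherwise, linear programming duality shows that the connection between any two nodes of the solution can be protected against failures at negligible cost. We then keep the graph and split the demands.

In §2 we bring the problem into a normal form. In §3 we construct the separators used to split the demands, and in §4 we prove the alternative just described. Demands that cross a split are treated in §5. In §6 we replace one side of a separation by a small graph. The algorithm is assembled in §7, and §8 returns to the polytopes of [GMS].

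## 2. A normal form

Call a number **small** if it is at most $(h\epsilon^{-1}\log n)^{O_R(1)}$, where $O_R$ hides constants depending only on $R$. To **guess** an object described by a small number of bits means to try all possibilities. It suffices to achieve the ratio $1+O(\epsilon)$.

Subdivide every edge by a node that carries its cost and belongs to $Z$. Since $h\ge4$, this creates no $K_h$ minor. A solution is now a node set $Y$, of cost $c(Y)$. By Menger's theorem, it is feasible if and only if $s$ and $t$ are connected in $G[Y]-F$ whenever $F\subseteq Z\setminus\{s,t\}$ and $|F|<r_{st}$.

Guess the largest node cost $\mu$ in an optimal solution; the case $\mu=0$ is trivial. Delete the more expensive nodes and replace each $c_v$ by $\lceil c_vn/(\epsilon\mu)\rceil$. This loses a factor of at most $1+\epsilon$.

Next we use the reduction of Chuzhoy and Khanna [CK]. Take $O_R(\log n)$ uniformly random subsets of $Z$. By the union bound, with high probability, for all $s,t$ and all $F\subseteq Z\setminus\{s,t\}$ with $|F|<R$, one of these subsets contains $F$ and avoids $s$ and $t$. This can be checked by enumeration. For each subset and each $r\in\{1,\dots,R\}$, collect the pairs of requirement $r$ with both ends outside the subset. We obtain an equivalent problem of the following kind, with $m=O_R(\log n)$.

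**DEFINITION 2.1.** An **instance** consists of a $K_h$-minor-free graph $G$ with at most $n$ nodes, integer node costs $0\le c_v\le\lceil n/\epsilon\rceil$, and $m$ **groups**. Group $g$ has a set $Z_g\subseteq V$, an integer $1\le r_g\le R$, and a set of **demands**, which are pairs of distinct nodes outside $Z_g$. The ends of the demands are the **terminals**.

A **failure** of group $g$ is a set $F\subseteq Z_g$ with $|F|<r_g$. A node set $Y$ **satisfies** a demand $st$ if $s$ and $t$ are connected in $G[Y]-F$ for every failure $F$ of its group. It is **feasible** if it satisfies all demands.

The advantage of this form is transitivity. Within a group, a set that satisfies $st$ and $tu$ also satisfies $su$.

Fix a group $g$, a node set $J$, and disjoint nonempty sets $K,K'\subseteq J$. A **cut** between $K$ and $K'$ in $J$ is a subset of $(Z_g\cap J)\setminus(K\cup K')$ that meets every $[K,K']$-path of $G[J]$. Its **$K$-side** is the set of nodes reachable from $K$ in $G[J]$ after the cut is deleted. We write $\lambda_J(K,K')$ for the minimum size of a cut, or $\infty$ if there is none.

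A **$j$-flow** is a list of $j$ paths from $K$ to $K'$, with no inner nodes in $K\cup K'$, such that each node of $Z_g$ is an inner node of at most one of them. Its cost is the sum, over the paths, of the costs of their inner nodes. By Menger's theorem, $G[J]$ contains a $j$-flow if and only if $\lambda_J(K,K')\ge j$. A cheapest $j$-flow can be found in polynomial time.

We record a standard fact. Let $\Gamma(S)$ be the set of nodes in $J\setminus S$ adjacent to $S$.

**LEMMA 2.2.** *Let $\lambda=\lambda_J(K,K')$ be finite, and let $S$ be the union of a nonempty family of $K$-sides of minimum cuts.*

(a) *$\Gamma(S)$ is a minimum cut with $K$-side $S$, and $S$ is the union of at most $\max\{1,\lambda\}$ members of the family.*

(b) *If $u\in\Gamma(S)$, then no minimum cut whose $K$-side lies in $S$ is a cut between $K\cup\{u\}$ and $K'$.*

*Proof.* A minimum cut with $K$-side $S_1$ equals $\Gamma(S_1)$. For two such sides, $\Gamma(S_1\cup S_2)$ and $\Gamma(S_1\cap S_2)$ are cuts, and by submodularity their sizes sum to at most $2\lambda$. Hence these sides are closed under union.

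For each $u\in\Gamma(S)$, choose a member of the family adjacent to $u$. (If $\lambda=0$, choose any member.) The union $S'$ of the chosen members has $\Gamma(S')\supseteq\Gamma(S)$. The two cuts have equal size, so they coincide and $S'=S$.

For (b), some $[K,K']$-path meets $\Gamma(S)$ only in $u$, by minimality. Its part after $u$ avoids $S\cup\Gamma(S)$. A minimum cut whose side lies in $S$ is contained in $S\cup\Gamma(S)$. It therefore either contains $u$ or leaves $u$ connected to $K'$. □

## 3. Separators built from cheap connected sets

Let $\nu\ge2$ be the number of terminals. The first lemma adapts the separator constructions of [AST] and [PRS] to a set $X$ that the algorithm does not know. For this we use random radii, as in [Ba] and [CZ].

**LEMMA 3.1.** *Given node lengths $\ell\ge0$ and $D>0$, one can sample in polynomial time node sets $T$ and $C$ such that*

(a) *each component of $G-T-C$ has at most $\nu/2$ terminals;*

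(b) *$G[T]$ has fewer than $h$ components, and $\ell(T)\le3h^2D$;*

(c) *for each fixed $X\subseteq V$, we have $\mathbb E|C\cap X|\le1+2\ell(X)(\ln n)/D$.*

*Proof.* Start with $T=\emptyset$ and $C=\{v:\ell(v)>D\}$. We continue as long as $G-T-C$ has a component $U$ with more than $\nu/2$ terminals. Throughout, $T$ is a union of disjoint, connected, pairwise adjacent **branch sets**, so there are fewer than $h$ of them.

At the start of each step, drop from $T$ the branch sets not adjacent to $U$. This leaves $U$ a component. For $u,v\in U$, let $\pi_u(v)$ be the least length of a $[u,v]$-path in $G[U]$, not counting $v$. The **ball** of $u$ is $\{v\in U:\pi_u(v)\le D\}$.

(1) Suppose that every ball has more than $\nu/2$ terminals. Then any two balls meet, so any two nodes of $U$ are joined in $G[U]$ by a path of length at most $3D$. Choose a node of $U$ and join it by such a path to a neighbor of each branch set. The node and these paths form a new branch set, of length at most $3hD$.

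(2) Otherwise, choose $u$ whose ball has at most $\nu/2$ terminals. Draw $\rho$ from the exponential distribution with rate $\beta=2(\ln n)/D$. If $\rho>D$, add all of $U$ to $C$. If not, add the nodes $v$ with
$$\pi_u(v)\le\rho<\pi_u(v)+\ell(v).$$
The other nodes with $\pi_u(v)\le\rho$ now lie in components contained in the ball.

Fewer than $\nu/2$ terminals lie outside $U$, so each step shrinks $U$ or ends the process. This proves (a) and (b).

Say that a draw **reaches** $v$ if $\rho\ge\pi_u(v)$. A node is reached at most once. Given that it is reached, the displayed event has probability at most $\beta\ell(v)$, by memorylessness. The nodes initially in $C$ satisfy $\beta\ell(v)\ge1$. Finally, some draw exceeds $D$ with probability at most $n\cdot n^{-2}$, which adds at most $1$ to the expectation. □

Given a node set $T$ and a set $\Pi$ of **pins**, call a path **anchored** if it contains a pin, or if $G[T]$ contains $2R$ node-disjoint paths from it to $\Pi$. If a failure $F$ avoids an anchored path $Q$, then $Q$ is connected to a pin in $G[V(Q)\cup T]-F$.

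We also use the following result [Ba], [CKR]. For a pseudometric on $n$ points and $D>0$, one can sample in polynomial time a partition into parts of diameter at most $D$ such that any given ball of radius $\rho$ is split with probability $O(\rho(\log n)/D)$.

**THEOREM 3.2.** *Let $0<\gamma\le1/12$ with $1/\gamma$ small. There is a small number $p$ with the following property. Given an instance and $W>0$, one can sample, in time polynomial in $n$ and $1/\gamma$, a set $T$, a pseudometric $d$ on $V$, a number $\Delta$, and a partition $V=A\cup B$. Let $A^j$ and $B^j$ be the sets of nodes within distance $j\Delta$ of $A$ and of $B$, respectively. For each fixed $X$ with $c(X)=W$, the following hold together with probability at least $1/2$.*

(a) *$c(T)\le\gamma W$ and $c(X\cap A^2\cap B^2)\le\gamma W$.*

(b) *Each of $A^1$ and $B^1$ has at most $3\nu/4$ terminals.*

(c) *There is a set $\Pi\subseteq X\cup T$ of at most $p$ pins with the following property. If a path of $G[X]$ starts at $s$ and contains a node at distance more than $\Delta$ from $s$, then it has an anchored initial segment whose nodes are all pins or within distance $\Delta$ of $s$.*

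*Proof.* Put $\omega=\lceil\log_2(3n)\rceil$ and $\Delta=(2R+1)\omega$. Let the integer $k$ be a sufficiently large constant times $\Delta(\log n)/\gamma$. For $i=1,\dots,k$, obtain $T_i$ and $C_i$ from Lemma 3.1 with $D=1/(3h^2k)$ and
$$\ell_i(v)=\frac{c_v}{\gamma W}+\frac{2^{e_i(v)}}{\sum_u2^{e_i(u)}},$$
where $e_i(v)$ is the number of sets $T_1,\dots,T_{i-1}$ containing $v$. Let $T=\bigcup_iT_i$.

Since $\ell_i(T_i)\le1/k$, we have $c(T)\le\gamma W$. For the same reason, $\sum_u2^{e_i(u)}$ grows by a factor of at most $1+1/k$ per round, and so stays below $3n$. Thus each node lies in at most $\omega$ of the sets $T_i$.

Let $\Pi$ consist of $X\cap\bigcup_iC_i$ and one node from each component of each $G[T_i]$. Since $\ell_i(X)\le2/\gamma$, the expectation of $|\Pi|$ has a small upper bound. Let $p$ be ten times this bound. Then $|\Pi|\le p$ with probability at least $0.9$.

Put $d(u,u)=0$. For $u\ne v$, let $d(u,v)$ be the number of indices $i$ for which no component of $G-T_i-C_i$ contains both nodes. This is a pseudometric with values at most $k$. By Lemma 3.1(a), the average distance from any node to the terminals is at least $k/2$. Hence a set of diameter at most $k/4$ has at most $2\nu/3$ terminals.

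Sample a partition into parts of diameter at most $k/4$. Combine the parts into two sets $A$ and $B$, each with at most $2\nu/3$ terminals. A node lies in $A^2\cap B^2$ only if its ball of radius $2\Delta$ is split. By the choice of $k$, this has probability at most $\gamma/10$. So, with probability at least $0.8$, the set $A^2\cap B^2$ contains at most $\gamma\nu$ terminals and at most $\gamma W$ of the cost of $X$. This gives (a) and (b).

For (c), let $v$ be the first node of the path that is a pin or has $d(s,v)>\Delta$. If $v$ is a pin, take the segment ending at $v$. Otherwise, the path up to $v$ avoids every $C_i$, so it meets more than $\Delta$ of the sets $T_i$. The segment $Q$ ending just before $v$ therefore meets more than $2R\omega$ of them. Any $2R$ nodes miss one of these sets, and that set contains a path from $Q$ to a pin. By Menger's theorem, $Q$ is anchored. □

## 4. Useful separations and cheap protection

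A **separation** is a partition $(A,C,B)$ of $V$, possibly with empty parts, that has no edge between $A$ and $B$. Fix a node set $X$ with $c(X)=W>0$, and a number $0<\eta<1$. A separation is **useful** if
$$|C\cap X|\le R+1/\eta,\qquad c(X\setminus A)\ge\eta W,\qquad c(X\setminus B)\ge\eta W.$$

For costs $0\le c'\le c$, we define a list $\mathcal L(c')$ of separations that does not depend on $X$. It contains $(V\setminus\{v\},\{v\},\emptyset)$ for each node $v$. In addition, consider each group $g$, each $1\le j\le R$, and each pair of disjoint nonempty sets $K,K'$ of at most $R+1$ nodes.

If $G$ has no $j$-flow between $K$ and $K'$, choose a cut $C$ of size less than $j$. List the separation formed by its $K$-side, $C$, and the remaining nodes.

Otherwise, by linear programming duality and the integrality of flows, the least $c'$-cost of a $j$-flow equals
$$\max\Big(jL-\sum_vz_v\Big).$$
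Here $z\ge0$ is supported on $Z_g\setminus(K\cup K')$, and the inner nodes of every $[K,K']$-path must have $(c'+z)$-length at least $L$. Fix an optimal pair $(L,z)$. For $v\notin K\cup K'$, let $\pi(v)$ be the least $(c'+z)$-length of the inner nodes of a $[K,v]$-path in $G-K'$. For $0\le\tau<L$, list
$$A_\tau=K\cup\{v:\pi(v)+c'_v+z_v\le\tau\},\qquad C_\tau=\{v:\pi(v)\le\tau<\pi(v)+c'_v+z_v\},$$
with $B_\tau$ the set of remaining nodes. Every neighbor of $A_\tau$ lies in $A_\tau\cup C_\tau$, so this is a separation, and $K'\subseteq B_\tau$. Only $O(n)$ different separations arise as $\tau$ varies. Thus $\mathcal L(c')$ is computable in time $n^{O_R(1)}$ times a polynomial in the input length.

**LEMMA 4.1.** *Suppose that no member of $\mathcal L(c')$ is useful. Let $\theta\ge2\eta W$, and let $J\supseteq X$ satisfy $c'(J\setminus X)\le\theta/2$. Let $g$, $j$, and $K,K'\subseteq J$ be as above. Suppose that for every cut of size less than $j$ in $J$, both the $K$-side and the $K'$-side have $c'$-cost at least $\theta$. Then $G$ has a $j$-flow between $K$ and $K'$ of $c'$-cost at most $3R\theta$.*

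*Proof.* Consider a listed separation $(A,C,B)$ with $K\subseteq A$ and $K'\subseteq B$. If $C\cap J$ were a cut of size less than $j$, its two sides would lie in $A$ and $B$. Each would contain at least $\theta/2\ge\eta W$ of the cost of $X$, so the separation would be useful. Hence this does not occur. In particular, $G$ has a $j$-flow.

Suppose that the least cost exceeds $3R\theta$. Divide the interval $[\pi(v),\pi(v)+c'_v+z_v)$ of each node into a **cost part** of length $c'_v$ and a **capacity part** of length $z_v$. Let $y(\tau)$ count the nodes of $J$ whose cost part contains $\tau$. Let $b(\tau)$ count all nodes whose capacity part contains $\tau$. Put $I=\{\tau\in[0,L):b(\tau)<j\}$, and let $|I|$ be its measure. Then
$$3R\theta<jL-\sum_vz_v\le\int_0^L(j-b(\tau))\,d\tau\le R|I|.$$

If $y(\tau)=0$ for some $\tau\in I$, then $C_\tau\cap J$ is a cut of size less than $j$, which we have excluded. So $y\ge1$ on $I$.

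Remove from $I$ its initial and final portions of measure $\theta$. What remains has measure more than $\theta$, and $\int y\le c'(J)\le W+\theta/2$. Hence some remaining $\tau$ has $y(\tau)\le W/\theta+1/2$, and
$$|C_\tau\cap X|\le y(\tau)+b(\tau)\le R+1/\eta.$$

The initial portion is covered by cost parts of nodes in $J\setminus B_\tau$, and the final portion by cost parts of nodes in $J\setminus A_\tau$. Both sets therefore have $c'$-cost at least $\theta$, of which at least $\theta/2$ lies in $X$. Thus $(A_\tau,C_\tau,B_\tau)$ is useful, a contradiction. □

One flow is not enough for our purposes. Two nodes of low connectivity may stay connected under many large failures, and we must preserve all of these connections. We branch on the nodes of extreme minimum cuts, in the manner of the theory of important separators [M].

**THEOREM 4.2.** *There is a constant $\kappa=\kappa(R)$ with the following property. Suppose that no member of $\mathcal L(c')$ is useful, and let $J\supseteq X$ satisfy $c'(J\setminus X)\le\eta W$. For every group $g$ and all $w,w'\in J$, there is a set $P\ni w,w'$ with $c'(P)\le\kappa\eta W$ such that, for every failure $F$ of $g$, if $w$ and $w'$ are connected in $G[J]-F$, then they are connected in $G[P]-F$.*

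*Proof.* Put $\theta_j=2(8R)^j\eta W$. We prove the following claim for $j=R-1,R-2,\dots,0$. The case $j=0$ gives the theorem.

*Claim.* Let $J\supseteq X$ satisfy $c'(J\setminus X)\le\theta_j/2$. Let $K,K'\subseteq J$ be nonempty sets of at most $j+1$ nodes that intersect or satisfy $\lambda_J(K,K')\ge j$. Then there is a set $P\supseteq K\cup K'$ with $c'(P)=O_R(\eta W)$ and the following property. Every $F\subseteq Z_g\setminus(K\cup K')$ with $|F|<R$ that leaves a $[K,K']$-path in $G[J]$ also leaves one in $G[P]$.

No single-node separation is useful, so each node of $X$ costs less than $\eta W$. Hence each node of $J$ has $c'$-cost at most $\theta_j$. If $K$ and $K'$ intersect, take $P=K\cup K'$. Assume now that they are disjoint.

Let $S$ be the union of all $K$-sides of cuts of size $j$ that have $c'$-cost less than $\theta_j$; here the cost bound refers to the side. Such cuts are minimum cuts, so $c'(S)\le R\theta_j$ by Lemma 2.2(a). If $S\ne\emptyset$, the **extensions** of $K$ are the sets $K\cup\{u\}$ with $u\in\Gamma(S)$. If $S=\emptyset$, the only extension is $K$. Define $S'$ and the extensions of $K'$ symmetrically.

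For each of the at most $R^2$ pairs $(K_1,K_1')$ of extensions, we define a set $P_1$. If the two sets intersect, let $P_1=K_1\cup K_1'$. Otherwise, a cut of size at most $j$ between them is a minimum cut between $K$ and $K'$. By Lemma 2.2(b), both of its sides cost at least $\theta_j$. Lemma 4.1 now gives a $(j+1)$-flow between $K_1$ and $K_1'$ of cost at most $3R\theta_j$. Let $Q$ be its node set.

If $j+1=R$, let $P_1=Q\cup K_1\cup K_1'$. If $j+1<R$, obtain $P_1$ from the claim for $j+1$, applied to $J\cup Q$, $K_1$, and $K_1'$. This is allowed because $\theta_j/2+3R\theta_j\le\theta_{j+1}/2$.

Let $P$ be the union of $K$, $K'$, $S$, $S'$, and all the sets $P_1$. Its cost is $O_R(\eta W)$.

Now let $F$ leave a $[K,K']$-path in $G[J]$. If $S\neq\emptyset$, extend $K$ by the first node of this path outside $S$. If $S'\ne\emptyset$, extend $K'$ by the last node outside $S'$. The set $F$ avoids both extensions, so $G[P_1]-F$ contains a path between them. The portions of the original path in $S$ and $S'$ connect its ends to $K$ and $K'$ within $G[P]-F$. □

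## 5. Regrouping the crossing demands

Let $A$ and $B$ be disjoint node sets, and let $\mathcal D$ be a set of demands $st$ with $s\in A$ and $t\in B$. A **regrouping** of $\mathcal D$ selects some of these demands as **leaders** and assigns each other demand $st$ to a leader $s^*t^*$ of the same group. It then replaces $st$ by $ss^*$ and $tt^*$, omitting pairs with equal ends.

By transitivity, the new demands imply the old ones. No new terminals appear. Of the demands that result from $\mathcal D$, only the leaders join $A$ to $B$.

We show that few leaders suffice, and that the assignment can be guessed at little extra cost. The idea of describing an unknown partition by a few centers comes from the Steiner forest scheme of [BHM].

**LEMMA 5.1.** *Let $p$ and $1/\delta$ be small. Given an instance, $A$, $B$, $\mathcal D$, a node set $T$, and $W>0$, one can compute a list of regroupings, indexed by a small number of bits, with the following property.*

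*Suppose that $X$ is feasible, $c(X)=W$, and $\Pi\subseteq X\cup T$ is a set of at most $p$ pins. Suppose also that for each $st\in\mathcal D$, every $[s,t]$-path of $G[X]$ has an anchored initial segment in $A\cup\Pi$ and an anchored final segment in $B\cup\Pi$.*

*Then some listed regrouping has at most $q(p)=m(p+1)^{4R^2}$ leaders and is satisfied by a set $X'\supseteq X\cup T$ with $c(X'\setminus(X\cup T))\le\delta W$.*

*Proof.* Call two demands of one group **linked** in $Y\supseteq X$ if their ends all lie in one component of $G[Y]-F$, for every failure $F$ of the group. This is an equivalence relation. Two demands of group $g$ are linked if they share an end, or if $G[Y]$ contains an $r_g$-flow between the two pairs.

For each $st\in\mathcal D$, say of group $g$, fix an $r_g$-flow from $s$ to $t$ in $G[X]$. Fix anchored initial and final segments of its paths, and read the final segments from $t$. Put the initial segments in positions $1,\dots,r_g$ and the final ones in positions $r_g+1,\dots,2r_g$.

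Let $\Pi\subseteq\Pi'\subseteq X\cup T$. If a segment meets $\Pi'$, truncate it at its first node in $\Pi'$ and label it with that node. Otherwise, label it with the set of the $2R$ pins at which its anchoring paths end. The **$\Pi'$-signature** of a demand consists of its group and its list of labels. There are at most $m(|\Pi'|+1)^{4R^2}$ signatures.

(1) Let $st$ and $s't'$ have the same $\Pi'$-signature, and let $Y$ consist of $T$ and the nodes of their truncated segments. We show that every failure $F$ leaves a path from $\{s,t\}$ to $\{s',t'\}$ in $G[Y]$.

A node $v\in F$ **spoils** a position if it lies on the segment of either demand in that position. The node lies on at most one path of each flow. If $v\notin\Pi'$, it can lie only on initial segments or only on final ones, since $A\cap B=\emptyset$. So it spoils at most two positions. If $v\in\Pi'$, every position it spoils has label $v$, so $v$ lies on the segment of $st$ in that position. Again it spoils at most two positions.

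As $|F|<r_g$, some position is unspoiled. If its label is a node, the two segments meet there. Otherwise, both segments are joined to the same $2R$ pins, and $F$ destroys at most $2(R-1)$ of these connections. This proves the assertion.

(2) Take $\Pi'=\Pi$ and choose one leader for each signature that occurs. Call it the **true leader** of the demands with that signature. By (1), each demand is linked to its true leader in $X\cup T$.

(3) Put $\delta'=\delta/(4R^2q(p)^2)$. From each segment of cost more than $\delta'W$, take the shortest initial part of cost more than $\delta'W$. These are at most $2Rmn^2$ subsets of $X$. Sampling nodes of $X$ in proportion to their cost shows that some $O(\log(Rmn)/\delta')$ nodes meet all of them. Let $\Pi'$ consist of these nodes and $\Pi$. Every truncated segment now costs at most $\delta'W$ outside $\Pi'$.

Choose one demand, a **center**, for each $\Pi'$-signature that occurs. Call a demand **close** to a center of its group $g$ if they share an end, or if $G$ has an $r_g$-flow between them of cost at most $4R^2\delta'W$ when the nodes of $\Pi'\cup T$ are free. By (1) and Menger's theorem, every demand is close to the center with its signature.

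(4) Guess $\Pi'$, the leaders, the centers, and the true leader of each center. This takes a small number of bits. For each demand that is not a leader, compute a close center and assign the demand to the true leader of that center.

Suppose that the guess is correct. For each pair (true leader, assigned leader) that occurs, choose one demand with this pair and add its flow to its center, if one is needed, to $X\cup T$. Call the result $X'$. The added cost is at most $q(p)^2\cdot4R^2\delta'W=\delta W$. In $X'$, the two leaders of each such pair are linked. Hence every demand is linked to its assigned leader, and $X'$ satisfies the regrouping. □

## 6. Replacing one side of a separation

We next describe how one side of a solution acts on the other. Small graphs that preserve cuts between terminals are well known; see [KW]. We need one that also represents the demands on that side and is a minor of $G$.

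Let $H$ be a graph and $U\subseteq V(H)$. The **trace** of a component of $H-F$ is its intersection with $U$. The **pattern** of $F$ consists of $|F|$, the set $F\cap U$, and the partition of $U\setminus F$ into traces.

**LEMMA 6.1.** *The sets $F\subseteq V(H)$ with $|F|<R$ have at most $(|U|+2)^{O_R(1)}$ different patterns.*

*Proof.* (1) We first count the traces containing a fixed node $u\in U$. The argument is that of the anti-isolation lemma; see [PW].

Suppose that these traces shatter $\{v_1,\dots,v_t\}$. Then no $v_i$ equals $u$. For each $i$, there is a set $F_i$ with $|F_i|<R$ such that the component of $u$ in $H-F_i$ contains $v_i$ and no other $v_j$. Add a node $o$ adjacent to all $v_i$. We use Lemma 2.2 with every node allowed to fail.

Fix $i$ and start with $K=\{u\}$. Take the minimum cut between $K$ and $\{o\}$ with the largest $K$-side. It contains a node $x$ of the component of $u$ in $H-F_i$. If $x=v_i$, stop. Otherwise, add $x$ to $K$ and repeat.

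By Lemma 2.2(b), the minimum cut size increases in each round. It is at least $1$, and it never exceeds $R$, since $F_i\cup\{v_i\}$ remains a cut. So $v_i$ is determined by a sequence of at most $R$ choices, each among at most $R$ nodes. Hence $t\le R^{R+1}$.

By the Sauer–Shelah lemma [Sa], a family of subsets of $U$ that shatters no set of size more than $t$ has at most $(|U|+1)^t$ members. Thus there are $(|U|+2)^{O_R(1)}$ traces in all.

(2) Fix $F$. Classify the components of $H-F$ that meet $U$ by their neighborhood $F'\subseteq F$. There are fewer than $2^R$ classes. A class with at most $R$ components is described by listing its traces.

In a larger class, choose nodes $u_0,\dots,u_R\in U$ from different components. These nodes determine $F'$. Indeed, suppose that $|F''|<R$ and that they also lie in different components of $H-F''$, each with neighborhood $F''$. The set $F''$ misses two of the chosen components of $H-F'$, and any node of $F'\setminus F''$ would join those two. Hence $F'\subseteq F''$, and by symmetry $F'=F''$.

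The class consists of the components of $H-F'$ that meet $U$ and have neighborhood $F'$, except for the fewer than $R$ that contain a node of $F$. Its traces are therefore described by $u_0,\dots,u_R$ and the traces of the exceptions.

In all, a pattern is described by $O_R(1)$ nodes of $U$ and $O_R(1)$ traces. □

Let $(A,U,B)$ be a separation with $|U|$ small. A **replacement** is a graph $M$ on $U$ and a small number of new nodes. It specifies which new nodes belong to each $Z_g$, and it has demands among its own nodes. A replacement can be guessed.

The **reduced instance** has the graph $G[A\cup U]\cup M$, with costs $c$ on $A$ and zero elsewhere. Its demands are those of $M$ and the old demands with both ends in $A\cup U$.

**LEMMA 6.2.** *Suppose that no demand joins $A$ to $B$, and let $X\supseteq U$ be feasible. There is a replacement such that*

(a) *the reduced graph is a minor of $G$, and the number of terminals does not increase;*

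(b) *the reduced instance has a feasible set of cost $c(X\cap A)$;*

(c) *if $Y$ is feasible for the reduced instance, then $(Y\cap A)\cup(X\setminus A)$ is feasible for the original one.*

*Proof.* Let $H=G[X\setminus A]$. For each group, choose one failure $F\subseteq V(H)$ for each pattern that such failures have.

Next consider the pairs $(F,st)$ of that group in which $F\subseteq V(H)$ is a failure and $st$ is a demand whose ends lie in different components of $H-F$. Classify these pairs by the pattern of $F$ and the two traces, possibly empty, of the components of $s$ and $t$. Choose one pair from each class.

Let $S$ consist of $U$, the chosen failures, and the ends of the chosen demands. By Lemma 6.1, $|S|$ is small. Contract each component of $H-S$ to a node that belongs to no $Z_g$. For each pair of nodes of $S$ with a common contracted neighbor, keep one such neighbor. Delete the other contracted nodes. The resulting graph, with the chosen demands, is $M$. Statement (a) is immediate.

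Let $Y_A\subseteq A$ and $F\subseteq A\cup S$. Two nodes of $Y_A\cup S$ are connected in $G[Y_A\cup V(H)]-F$ if and only if they are connected in the reduced graph on $Y_A\cup V(M)$ after $F$ is deleted. Taking $Y_A=X\cap A$ gives (b).

For (c), take $Y_A=Y\cap A$. Suppose that a failure $F$ separates a demand $st$ in $G[Y_A\cup V(H)]$.

If $s,t\in A\cup U$, let $F'$ be the chosen failure with the same pattern as $F\cap V(H)$. Then the failure $(F\cap A)\cup F'$ also separates $s$ from $t$.

Otherwise $s,t\in V(H)$. Let $(F',s't')$ be the pair chosen from the class of $(F\cap V(H),st)$. Then the failure $(F\cap A)\cup F'$ separates $s'$ from $t'$.

In both cases $F'\subseteq S$, so $Y$ violates a demand of the reduced instance. □

## 7. The approximation scheme

We fix the parameters in the following order. Let $\gamma=\epsilon/(12\lceil\log_2(n/\epsilon)\rceil)$. Take $p$ from Theorem 3.2, $q=q(p)$ from Lemma 5.1, and $\kappa\ge1$ from Theorem 4.2. Put
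$$\eta=\frac{\gamma}{R\kappa m(p+2q)^2},\qquad\delta=\gamma\eta.$$
The reciprocals of $\gamma$, $\eta$, and $\delta$ are small.

Let $W_{\max}=n\lceil n/\epsilon\rceil$ and $a_0=\lceil\log_{4/3}n\rceil$. Let $b_0$ be the least integer with
$$(1+7\gamma)^{a_0}W_{\max}<(1-\eta/2)^{-b_0}.$$
Then $b_0=O(\eta^{-1}\log(n/\epsilon))$.

The recursive procedure receives an instance and two counters $(a,b)$. It collects candidate node sets and returns the cheapest feasible one, if there is one. The set $V$ and the set of all nodes of cost zero are always candidates.

If $a,b\ge1$ and there are demands, the procedure guesses an integer $1\le W\le W_{\max}$. For each guess, it performs $a_0+b_0+2$ independent trials of the following steps.

**Step 1.** Sample $T,d,\Delta,A,B$ by Theorem 3.2. Let $c'$ be zero on $T$ and equal to $c$ elsewhere.

**Step 2 (split the demands).** Let $\mathcal D$ be the set of demands that lie neither inside $A^1$ nor inside $B^1$. Each can be written as $st$ with $d(s,B)>\Delta$ and $d(t,A)>\Delta$. Guess a regrouping of $\mathcal D$ by Lemma 5.1.

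Make two recursive calls on $G$ with costs $c$ and counters $(a-1,b)$. One receives the resulting demands inside $A^1$, and the other those inside $B^1$. For each leader, of group $g$, compute an $r_g$-flow of least $c'$-cost between its ends. The union of the two answers and these flows is a candidate.

**Step 3 (split the graph).** Guess $(A',C,B')\in\mathcal L(c')$ and a set $U\subseteq C$ of at most $R+1/\eta$ nodes that contains all terminals of $C$. Delete $C\setminus U$. In the remaining graph, guess a regrouping of the demands between $A'$ and $B'$ by Lemma 5.1, with the empty set in place of $T$ and $R+1/\eta$ in place of $p$. Move the ends of the leaders from $A'$ and $B'$ to $U$.

Guess a replacement for $(A',U,B')$. Make a recursive call on the reduced instance with counters $(a,b-1)$, and let $Y$ be its answer. Then make a second call with counters $(a,b-1)$ on the instance originally received, with the costs of $(Y\cap A')\cup U$ set to zero. The union of its answer with $(Y\cap A')\cup U$ is a candidate.

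A guess is abandoned if it produces more than $n$ nodes, if Lemma 3.1 finds $h$ branch sets, or if a recursive call returns nothing.

*Proof of Theorem 1.1.* Call the procedure with counters $(a_0,b_0)$. The recursion depth is small, and the guesses within one call have a small number of bits. This gives the running time. The answer is always feasible.

Call an invocation **proper** if its instance is feasible and its number $\nu$ of terminals and optimum $W$ satisfy
$$\nu\le(4/3)^a,\qquad(1+7\gamma)^aW<(1-\eta/2)^{-b}.$$
The initial invocation is proper. We show by induction on $a+b$ that, unless one of the sampling failures counted below occurs, a proper invocation returns a set of cost at most $\alpha(a,b)W$, where
$$\alpha(a,b)=(1+7\gamma)^a(1+\delta)^b.$$

This is clear if $W=0$. Otherwise $W\ge1$ and $\nu\ge2$, so $a,b\ge1$. Fix an optimal set $X$. Consider the correct guess of $W$ and a trial in which the conclusions of Theorem 3.2 hold for $X$.

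*Case 1: some $(A',C,B')\in\mathcal L(c')$ is useful.* In Step 3, take this separation and $U=C\cap X$. Every path of $G[X]$ from $A'$ to $B'$ meets $U$, so Lemma 5.1 applies with $\Pi=U$. It gives a regrouping and a set $X'\supseteq X$ that satisfies it, avoids the deleted nodes, and costs at most $(1+\delta)W$.

After the ends of the leaders are moved, no demand joins $A'$ to $B'$. Take the replacement that Lemma 6.2 provides for $X'$. By parts (b) and (c) of that lemma, the two recursive instances have optima at most $c(X'\cap A')$ and $c(X'\cap B')$. Both numbers are at most
$$(1-\eta+\delta)W\le(1-\eta/2)W,$$
so both invocations are proper. The candidate costs at most
$$c(U)+\alpha(a,b-1)\big(c(X'\cap A')+c(X'\cap B')\big)\le\alpha(a,b-1)\,c(X')\le\alpha(a,b)W.$$

*Case 2: no member of $\mathcal L(c')$ is useful.* By Theorem 3.2(c), the set $\mathcal D$ of Step 2 satisfies the hypothesis of Lemma 5.1. We obtain a regrouping with at most $q$ leaders, satisfied by a set $J\supseteq X\cup T$ with $c'(J\setminus X)\le\delta W\le\eta W$.

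Let $\Pi^+$ consist of $\Pi$ and the ends of the leaders. Apply Theorem 4.2 to every group and every pair of nodes of $\Pi^+$, equal nodes included. By the choice of $\eta$, the $c'$-costs of the resulting sets sum to at most $\gamma W/R$. Let $P$ be their union, and put
$$X_A=(X\cap A^2)\cup T\cup P,\qquad X_B=(X\cap B^2)\cup T\cup P.$$

We show that $X_A$ satisfies every demand inside $A^1$. Let $F$ be a failure of the group of the demand.

First consider an old demand $st$, and take an $[s,t]$-path in $G[X]-F$. If it stays in $A^2$, we are done. Otherwise, it contains a node at distance more than $\Delta$ from both $s$ and $t$. By Theorem 3.2(c), it has anchored segments in $A^2\cup\Pi$ at both ends. Hence $s$ and $t$ are connected in $G[X_A]-F$ to pins $w$ and $w'$, through nodes of $X\cup T$. These pins are connected in $G[J]-F$, and therefore in $G[P]-F$.

Next consider a new demand $ss^*$ arising from $st\in\mathcal D$. An $[s,t]$-path in $G[X]-F$ has an anchored initial segment in $A\cup\Pi$. As before, it connects $s$ to a pin $w$ in $G[X_A\cap J]-F$. Since $J$ satisfies $ss^*$, the nodes $w$ and $s^*$ are connected in $G[J]-F$, and therefore in $G[P]-F$.

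Symmetrically, $X_B$ satisfies every demand inside $B^1$. Moreover,
$$c(X_A)+c(X_B)\le W+c(X\cap A^2\cap B^2)+2c(T)+2c'(P)\le(1+5\gamma)W.$$
Together with Theorem 3.2(b), this shows that both recursive invocations are proper.

Each leader is satisfied by the set that Theorem 4.2 provides for its group and its ends. Its flow, together with its ends, therefore has at most $R$ times the $c'$-cost of that set. So the nodes of all these flows have $c$-cost at most $\gamma W+c(T)\le2\gamma W$. The candidate costs at most
$$\alpha(a-1,b)(1+5\gamma)W+2\gamma W\le\alpha(a,b)W.$$

This completes the induction. It uses two recursive calls from each invocation, and hence fewer than $2^{a_0+b_0+1}$ invocations in all. Given its input, each of them lacks a successful trial with probability at most $2^{-(a_0+b_0+2)}$. All of them therefore succeed with probability at least $1/2$. Finally,
$$\ln\alpha(a_0,b_0)\le7\gamma a_0+\gamma\eta b_0=O(\epsilon).\qquad\square$$

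## 8. Consequences for the polytopes

Return to the original problem, and let $\mathcal P\subseteq\mathbb R^E$ be the convex hull of the incidence vectors of the feasible edge sets. The polytopes $\mathrm{2ECON}(G;r)$ and $\mathrm{2NCON}(G;r)$ of [GMS] are special cases. The argument of Carr and Vempala [CV] turns Theorem 1.1 into an approximate separation routine.

**COROLLARY 8.1.** *Fix $R$, $h$, and $\epsilon>0$. Suppose that $G$ has no $K_h$ minor and that all requirements are at most $R$. Given a rational vector $\bar x\ge0$, a randomized quasi-polynomial algorithm finds, with probability at least $1/2$, either*

(a) *an inequality $a^Tx\ge b$ with $a\ge0$ that is valid for $\mathcal P$ and violated by $\bar x$, or*

(b) *a convex combination $y$ of incidence vectors of feasible edge sets with $y\le(1+\epsilon)\bar x$.*

*Proof.* We may assume that $\epsilon\le1$. Apply the ellipsoid method [GLS] to the system
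$$a\ge0,\qquad a^T\bar x\le1,\qquad a(Y)\ge1+\epsilon\quad\text{for all feasible }Y\subseteq E.$$
When a query $a$ satisfies the first two conditions, run the scheme with edge costs $a$, zero node costs, and accuracy $\epsilon/2$. Repeat each run often enough that all queries succeed with probability at least $1/2$. Let $Y$ be the best answer.

If $a(Y)\ge1+\epsilon$, then $a^Tx\ge a(Y)/(1+\epsilon/2)$ is valid and has right-hand side greater than $1$. This gives (a). Otherwise, $Y$ supplies a constraint violated by $a$.

If (a) never occurs, the method ends with a polynomial family $\mathcal Y$ of feasible sets whose constraints already make the system infeasible. Then no nonnegative vector separates $(1+\epsilon)\bar x$ from
$$\operatorname{conv}\{\chi^Y:Y\in\mathcal Y\}+\mathbb R^E_+.$$
A linear program now finds the combination in (b). □

In case (b), the point $(1+\epsilon)\bar x$ satisfies every valid inequality $a^Tx\ge b$ with $a\ge0$. These include the cut, node-cut, partition, node-partition, lifted two-cover, and comb inequalities of [GMS].

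The scheme is not meant for computation, since the exponent $f(R)$ grows rapidly. Our proof gives neither polynomial running time nor a quasi-polynomial bound when the requirements are unbounded.
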